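# Edges as Labels: Sharp Memorization and Generalization Laws for Input Graph Mixup

Claude

*Autonomous unpublished manuscript*

## Abstract

iGraphMix trains a graph neural network (GNN) on virtual nodes whose edges are sampled from two labeled nodes. Its existing theory treats a two-layer network and compares upper bounds, so it does not tell how many labels the method saves. This paper determines what a small iGraphMix loss implies for networks of any architecture and depth, on block models with Poisson neighborhoods. Suppose that a network uses the edges to fit the mixed labels of $m$ nodes with small squared loss $\varepsilon$. Let $\mathcal E=\alpha/(8(2\alpha+1)\varepsilon)$, where $\alpha\ge1$ is the Beta parameter. We prove that, to first order, $\mathcal E$ is at most the Jensen–Shannon divergence between the classes plus the number of nats per label that the network has memorized. We then extract, from any such network with $o(m/\varepsilon)$ bits, a classifier with test error at most $\exp(-(1-o(1))\mathcal E)$. The constant in $\mathcal E$ is optimal in both statements. At average degree $d$, a sufficiently expressive class of $D$-bit networks therefore needs only order $D/d$ labels, which is minimax optimal. Standard training and Manifold Mixup admit no such guarantee, and DropEdge at a fixed rate needs exponentially many augmented samples to give one.

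## 1 Introduction

Mixup (Zhang et al., 2018) reduces over-fitting by interpolating pairs of samples and their labels. Neighborhoods in a graph cannot be interpolated directly, because they are unordered and differ in size. Jeong et al. (2024) resolved this with iGraphMix. It keeps each edge of one node with probability $\lambda$, keeps each edge of another with probability $1-\lambda$, and attaches the survivors to a virtual node with the mixed label.

The method is meant for large GNNs trained with few labels, a regime that its analysis does not reach. That analysis multiplies a norm-based bound for a two-layer graph convolutional network by an unevaluated factor. Jeong et al. leave deeper networks open. Generic bounds do not help either, since they become vacuous once the network has more bits than there are labels.

Our starting point is that the iGraphMix target is unusually hard to fake. A few remembered neighbors identify a node and hence its label. Estimating $\lambda$ with squared error $\varepsilon$, however, amounts to a poll of about $1/\varepsilon$ edges, and the network must know from which parent each polled edge came. This knowledge either reflects a real difference between the classes or is stored in the weights. A labeled node thus acts like $1/\varepsilon$ labeled edges. The difficulty is to prove this for an arbitrary network, which need not conduct a poll and may be discontinuous in every edge.

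This paper makes three contributions. First, we prove a non-asymptotic inequality with optimal constants between the iGraphMix loss, the true signal, and the memorized information (Theorem 5.3). Second, we show how to extract the true signal from a black-box network. The resulting classifier has exponentially small test error, with the best possible leading exponent, even when the network has far more bits than there are labels (Theorem 5.4). Third, we show that the resulting number of labels is minimax optimal and that the usual baselines admit no comparable guarantee (Section 6). The extraction step is necessary: the same bound is false for the plain forward pass.

## 2 Related Works

**Mixup** Zhang et al. (2021) analyze Mixup through a second-order regularizer, and Jeong et al. (2024) follow this route. Benefits for the trained model are known for particular architectures, including linear classifiers on Gaussian data (Oh & Yun, 2023) and two-layer convolutional networks (Zou et al., 2023). Zhang et al. (2018) hypothesized that stronger mixing makes memorization harder, and Anagnostidis et al. (2023) observed that augmentation can exhaust the capacity of a network. Theorem 5.3 gives the exact cost of memorization under edge mixing.

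**Data Augmentation for Node Classification** DropEdge (Rong et al., 2020) deletes edges, while M-Mixup (Wang et al., 2021) and GraphMix (Verma et al., 2021) interpolate hidden representations. Available analyses give Rademacher bounds (Verma et al., 2021) or variance regularizers (Saber & Salehi-Abari, 2026). The closest precedent for our test error bound is altitude training (Wager et al., 2014; 2016). It uses Poisson thinning to show that dropout improves the exponent of a generalization bound for linear classifiers. We borrow the thinning viewpoint. To our knowledge, a gain of order $d$ in sample size for arbitrary architectures is new, as are the sharp constants.

**Tools** We use smoothed influences (O'Donnell, 2014), entropy production on the cube (Bobkov & Tetali, 2006), the truncation of Catoni (2012), the PAC-Bayes argument (McAllester, 1999), and the matching decomposition of Hoeffding (1963). Measuring memorization by mutual information follows Xu & Raginsky (2017). Theorem 5.3 is related in spirit to the information-constrained Cramér–Rao bounds of Barnes & Özgür (2021). Our messages resemble Beta-weighted Shapley values (Kwon & Zou, 2022), and our final test resembles the robust tests of Baraud et al. (2017).

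## 3 Preliminaries

**Notations** There are two classes with $k$ labeled nodes each, so $m=2k$. A labeled node $v$ has a class $y_v\in\{0,1\}$ and a feature $x_v$, both regarded as fixed. A *branch* of $v$ is an edge of $v$ together with everything visible through it: the neighbor, its feature, its other neighbors, and so on. The branches of $v$ form a finite multiset $N_v$ in a standard Borel space $\mathcal U$. We write $\mathbf N=(N_v)_v$ for the training data. Logarithms are natural.

**Graph Neural Networks** A *network* is any measurable real function $f(x,N)$ of a node's feature and branches. Families of networks are assumed to be measurably parametrized. We place no restriction on depth, width, weights, activation, or aggregation.

**Graph Model** We use the following assumption throughout.

**Assumption 3.1.** The $N_v$ are independent Poisson processes with unknown finite intensities $\mu_{y_v}$. A test node of class $y$ has an independent Poisson neighborhood with intensity $\mu_y$.

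This holds in the local limit of the sparse two-class contextual stochastic block model, with any feature distributions and at every depth (Baranwal et al., 2023). It also holds when the unlabeled nodes carry an arbitrary fixed graph, and a class-$y$ node has a Poisson number of edges with mean $\mu_y(u)$ to each unlabeled node $u$. As in the analysis of Jeong et al., there are no edges between labeled nodes.

Let $\bar\mu=(\mu_0+\mu_1)/2$, let $r=d(\mu_1-\mu_0)/d(\mu_1+\mu_0)$, and let $\Phi(r)=\frac12[(1+r)\log(1+r)+(1-r)\log(1-r)]$. We measure the separation of the classes by
$$
\mathrm{JS}=\int\Phi(r)\,d\bar\mu,\qquad \Delta=2\int r^2\,d\bar\mu .
$$
The first quantity is the Jensen–Shannon divergence of the intensities. Both are of the order of the average degree $d$ when a single branch carries a fixed amount of information about the class.

**iGraphMix** Draw a uniform labeled node $v$ of class 1, a uniform labeled node $v'$ of class 0, and $\lambda\sim\mathrm{Beta}(\alpha,\alpha)$. Independently keep each edge of $v$ with probability $\lambda$ and each edge of $v'$ with probability $1-\lambda$. Let $\tilde N$ consist of the kept branches, and let $\tilde x=\lambda x_v+(1-\lambda)x_{v'}$. We write $\hat{\mathbb E}$ for expectation over such auxiliary randomness, with the data held fixed. Define
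$$
\hat{\mathcal L}(f)=\hat{\mathbb E}\big(f(\tilde x,\tilde N)-\lambda\big)^2,
\qquad a=\mathbb E[\lambda(1-\lambda)]=\frac{\alpha}{2(2\alpha+1)} .
$$
Up to rescaling the labels, this is the pairwise loss in Definition 5.1 of Jeong et al., restricted to pairs with different labels. It is at most twice the average over all pairs. Each virtual node is evaluated on its own.

## 4 Our Method: The Influence Readout

Suppose that a network can estimate what share of a mixed contact list came from each of two users. To learn what it makes of a new contact, we insert that contact into many mixed lists and record the average change in the estimate. To classify a new user, we add these changes over the user's contacts, after capping each one.

The cap is Catoni's odd function $h$, given by $h(z)=-\log(1-z+z^2/2)$ for $0\le z\le1$ and $h(z)=\log2$ for $z\ge1$. We allow a distribution $Q$ over networks. A single trained network corresponds to a point mass.

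**Definition 4.1** (Influence readout). Fix $\theta>0$. Draw $f\sim Q$ and $(v,v',\lambda)$ as above, and set $\gamma=\lambda(1-\lambda)/2$. Hold out each edge of $v$ and $v'$ independently with probability $\gamma$. Call the held-out multisets $H_1$ and $H_0$, respectively. Form $B$ by keeping the remaining edges of $v$ with probability $\lambda/(1-\gamma)$ and those of $v'$ with probability $(1-\lambda)/(1-\gamma)$. Averaging over this last step only, let
$$
\psi(u)=\mathbb E_B\big[f(\tilde x,B+u)-f(\tilde x,B)\big],\qquad u\in\mathcal U .
$$
With $\langle\cdot\rangle=\frac2a\hat{\mathbb E}[\cdot]$, so that $\langle\gamma\rangle=1$, define
$$
M(u)=\big\langle\gamma\,h(\theta\psi(u))\big\rangle,\quad
\hat A_1=\Big\langle\sum_{u\in H_1}\big(1-e^{-h(\theta\psi(u))}\big)\Big\rangle,\quad
\hat A_0=\Big\langle\sum_{u\in H_0}\big(1-e^{h(\theta\psi(u))}\big)\Big\rangle .
$$
The readout assigns class 1 to a node with branches $N$ if and only if $\sum_{u\in N}M(u)>\tau:=(\hat A_1-\hat A_0)/2$.

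The readout is a single sum-aggregation layer computed from forward passes of $f$. Edges are held out only *after* training, so no validation data are used. If $f(x,N)=f_0(x)+\sum_{u\in N}w(u)$, then $M=h(\theta w)$. In that case the readout simply adds the network's own messages after clipping them.

## 5 Theoretical Analysis

Fix $(v,v',\lambda)$. The output $f(\tilde x,\tilde N)$ is then a function of the mask $b$, where $b_e=1$ if edge $e$ is kept and $b_e=-1$ otherwise. Let $\nabla_ef$ be the output with $e$ kept minus the output with $e$ dropped. Let $c_e=1$ for edges of $v$ and $c_e=-1$ for edges of $v'$.

**Definition 5.1** (Edge slope and mask variance).
$$
s(f)=\frac1a\hat{\mathbb E}\Big[\lambda(1-\lambda)\sum_ec_e\nabla_ef\Big],\qquad
V(f)=\hat{\mathbb E}\,\mathrm{Var}(f\mid v,v',\lambda).
$$

Both are computable from the training data, and $V(f)\le\hat{\mathcal L}(f)$. The slope measures how much of the network's response to $\lambda$ passes through the edges. The rest passes through the interpolated feature $\tilde x$. We say that $f$ has *self-sensitivity* at most $\kappa$ if $\lambda\mapsto f(\lambda x_v+(1-\lambda)x_{v'},N)$ is $\kappa$-Lipschitz for all $v,v',N$. This does not restrict its dependence on the features of other nodes.

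**Lemma 5.2.** *If $f$ has self-sensitivity at most $\kappa$, then $s(f)\ge1-\kappa-2\sqrt{(2\alpha+1)\hat{\mathcal L}(f)}$.*

The two theorems below hold for all networks. When the self-sensitivity and the loss are small, Lemma 5.2 lets us read them with $s\approx1$.

**Theorem 5.3** (Signal or memory). *Let $\alpha\ge1$, and let $f$ be the output of any randomized learning algorithm. Put $\bar s=\mathbb E\,s(f)$ and $\bar V=\mathbb E\,V(f)\in(0,\infty)$. Then*
$$
\frac{a\,\bar s^2}{4\bar V}\;\le\;\mathrm{JS}+\frac{I(f;\mathbf N)}{m},
$$
*where $I$ denotes mutual information. The same holds with $\mathbb E\hat{\mathcal L}(f)$ in place of $\bar V$.*

In particular, fitting labels unrelated to the edges to loss $\varepsilon$ costs about $a/(4\varepsilon)$ nats per label, for every architecture. A network with far fewer bits that reaches this loss must have found real signal. The next theorem turns that signal into a classifier.

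**Theorem 5.4** (Test error for any GNN trained with iGraphMix). *Let $\alpha>0$. Fix a prior $\pi$ over networks and numbers $s,\varepsilon,D>0$ and $\delta\in(0,1)$. Put $\mathcal E=as^2/(4\varepsilon)$. With probability at least $1-\delta$, the following holds simultaneously for all $Q$ with*
$$
\mathrm{KL}(Q\|\pi)\le D,\qquad \mathbb E_Q\,s(f)\ge s,\qquad \mathbb E_QV(f)\le\varepsilon .
$$
*The influence readout with $\theta=as/\varepsilon$ misclassifies a test node of either class with probability at most*
$$
\exp\left(-\mathcal E+10\sqrt{\frac{\mathcal E\,(D+\log(2/\delta))}{a\,m}}\right).
$$

A single network with $P$ weights of $p$ bits is covered by the uniform prior and $D=Pp\log2$. For fixed $\alpha$, $s$, and $\delta$, the exponent is $(1-o(1))\mathcal E$ as soon as $D\varepsilon/m\to0$ and $\varepsilon\to 0$. Thus *the size of the network enters multiplied by its training loss*. The theorem applies even with one label per class, and it does not depend on the optimizer.

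The attainable loss is governed by $\Delta$. The network
$$
f^*(N)=\frac12+\frac1\Delta\Big(\sum_{u\in N}r(u)-\int r\,d\bar\mu\Big),\quad\text{clipped to }[0,1], \tag{1}
$$
has $\mathbb E\hat{\mathcal L}(f^*)\le1/(2\Delta)$. It is enough for the class to contain one comparable network.

**Corollary 5.5** (Number of labels). *Let $\mathcal F$ consist of at most $e^D$ networks, $D\ge1$, with values in $[0,1]$ and self-sensitivity at most $1/4$. Suppose that one of them has expected iGraphMix loss at most $C_0/\Delta$. There are $c,C>0$, depending only on $\alpha$ and $C_0$, with the following property. Suppose that $\Delta\ge C$ and*
$$
m\ge CD/\Delta .
$$
*Minimize the squared loss over $\mathcal F$ on at least $5D\Delta$ independently sampled virtual nodes. With probability at least $0.9$, the readout of the minimizer, with $\theta=16c\Delta$, has test error at most $e^{-c\Delta}$. No classifier has class-averaged error below $e^{-\Delta}/4$.*

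When $\Delta$ is of order $d$, the condition says that the number of *edges* at labeled nodes exceeds a constant times the number of bits. The proofs are in Appendix A.

## 6 Optimality and Comparisons

This section shows that the main features of the results cannot be improved. The proofs are in Appendix B.

### 6.1 The Constants

**Proposition 6.1.** *Fix $m$, $\alpha$, $\eta\in(0,1)$, and $\omega\in[0,1]$. As $d\to\infty$, there are models and learners with zero self-sensitivity such that $\hat{\mathcal L}=(1+o(1))a/(2d\eta^2)$ and $s(f)\to1$, in mean and in probability, while*
$$
\mathrm{JS}=\omega d\,\Phi(\eta),\qquad I(f;\mathbf N)/m\le(1-\omega)d\,\Phi(\eta)+o(d).
$$
*For $\omega=1$, with probability tending to one, $f$ lies in a fixed class of log-size $o(d)$. The Bayes error is then $\exp(-(1+o(1))d(1-\sqrt{1-\eta^2}))$.*

Here $a/(4\hat{\mathcal L})\sim d\eta^2/2$, while both $\Phi(\eta)$ and $1-\sqrt{1-\eta^2}$ equal $\eta^2/2+O(\eta^4)$. Letting $\eta\to0$ shows that Theorem 5.3 is tight for every split between signal and memory. It also shows that no classifier can improve the leading exponent of Theorem 5.4.

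### 6.2 The Number of Labels

**Proposition 6.2.** *For every $\Delta>0$ and $D=p\log2$ with $p\in\mathbb N$, there is a family of $e^D$ models with separation $\Delta$ and the following property. Every learner that sees the labeled nodes and their branches has, on some model of the family, error at least $\frac12e^{-m\Delta^2/D}$ with probability at least $1/4$.*

The networks (1) for these models form a class covered by Corollary 5.5. For large $\Delta$, order $D/\Delta$ labels are therefore necessary for error $e^{-c\Delta}$.

### 6.3 Other Augmentation Methods

**Proposition 6.3.** *Let $q\in(0,1]$, $T\ge1$, and $t=\lceil q^{-1}\log(10mT)\rceil$. There are a model with $\mu_0=\mu_1$ and constant features, and a class of log-size $O(mt\log(mt))$, with the following property. With probability at least $0.7$, some member has zero loss under standard training, under M-Mixup, and in all $T$ epochs of DropEdge with keep rate $q$.*

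Every classifier has error $1/2$ on this model. Hence a zero standard or M-Mixup loss certifies nothing, with any readout, once $D\ge Cm\log^2m$. A zero DropEdge loss certifies nothing until the number $mT$ of augmented nodes is exponential in $qD/(m\log D)$. In contrast, Corollary 5.5 uses $O(D^2/m)$ virtual nodes when $\Delta$ is of order $D/m$. The proposition does not exclude DropEdge with a keep rate that tends to zero with $m/D$.

### 6.4 Removing the Readout

**Proposition 6.4.** *Take any model in which both classes have mean degree $d\ge6$, and any network $f$. After independent noise features are appended to the branches, there is a class of log-size $O(m)$ with the following property. With probability at least $0.8$, some member equals $f$ on every multiset of training branches, but equals $1-f$ on at least $95\%$ of test nodes.*

No method that only resamples the edges of labeled nodes can distinguish this member from $f$. An architecture-independent guarantee for $D\gg m$ must therefore modify the forward pass.

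## 7 Conclusion

**Summary** For a network that relies on edges, a small iGraphMix loss $\varepsilon$ requires about $\alpha/(8(2\alpha+1)\varepsilon)$ nats per labeled node. These nats are either memorized or present in the graph model. When the network is too small to memorize a noticeable share of them, the same number is the test error exponent of its influence readout.

**Future Works** One direction is to determine the exact exponent attainable by a readout when $D$ is a constant fraction of $m\mathcal E$. Another is to extend Theorem 5.4 to nodes with individual connection profiles.

# Appendices

## A Proofs in Theoretical Analysis

We use the standard splitting and coloring properties of Poisson processes. We also use the identity
$$
\mathbb E\prod_{u\in N}(1+\varphi(u))=\exp\int\varphi\,d\mu \tag{2}
$$
for a Poisson process $N$ with finite intensity $\mu$ and bounded $\varphi$. Both main proofs rest on the following formula for smoothed influences. The subscript $-e$ denotes all coordinates other than $e$.

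**Lemma A.1.** *Let $(o_e,b_e)$ be finitely many independent pairs. Suppose that each $b_e$ is a sign with $\mathbb P(b_e=1)\in\{\lambda,1-\lambda\}$, and let $\chi_e$ be its standardization. Expand $F(b)=\sum_S\hat F(S)\prod_{e\in S}\chi_e$. Put $\rho_e=\mathrm{Var}\,\mathbb E[\chi_e\mid o_e]$ and $\psi_e=\mathbb E[\nabla_eF\mid o_{-e}]$. Then*
$$
\lambda(1-\lambda)\sum_e\mathbb E\psi_e^2=\sum_{S}\hat F(S)^2\sum_{e\in S}\ \prod_{e'\in S\setminus e}\rho_{e'} .
$$

*Proof.* Since $\nabla_e\chi_e=(\lambda(1-\lambda))^{-1/2}$,
$$
\sqrt{\lambda(1-\lambda)}\,\psi_e=\sum_{S\ni e}\hat F(S)\prod_{e'\in S\setminus e}\mathbb E[\chi_{e'}\mid o_{e'}].
$$
The factors are independent and centered, so the products are orthogonal. ∎

### A.1 Proof of Lemma 5.2

Let $G(\lambda)=\hat{\mathbb E}[f\mid\lambda]-\lambda$. This function is Lipschitz, and $\mathbb EG^2\le\hat{\mathcal L}(f)$. Differentiating the mask probabilities and the feature separately gives, almost everywhere,
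$$
G'(\lambda)\le\hat{\mathbb E}\Big[\sum_ec_e\nabla_ef\,\Big|\,\lambda\Big]+\kappa-1 .
$$
Integration by parts against the Beta density gives $\mathbb E[\lambda(1-\lambda)G']=2\alpha\,\mathbb E[(\lambda-\frac12)G]$. Also $a=2\alpha\,\mathrm{Var}\lambda$ and $\mathrm{Var}\lambda=1/(4(2\alpha+1))$. By Cauchy–Schwarz,
$$
s(f)+\kappa-1\ge\frac{\mathbb E[(\lambda-\frac12)G]}{\mathrm{Var}\lambda}\ge-2\sqrt{(2\alpha+1)\hat{\mathcal L}(f)} .\qquad∎
$$

### A.2 Proof of Theorem 5.3

We first show that a precise response to $\lambda$ requires knowledge of which parent owns which edge.

**Lemma A.2.** *Let $c\in\{\pm1\}^n$ have any law, with KL divergence $K$ from the uniform law. Let $\lambda\sim\mathrm{Beta}(\alpha,\alpha)$ be independent of $c$, with $\alpha\ge1$, and put $\xi=2\lambda-1$. Given $(c,\lambda)$, let the $b_e$ be independent signs with means $\xi c_e$. For functions $F_\lambda(b)$, put*
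$$
s=\frac1a\mathbb E\Big[\lambda(1-\lambda)\sum_ec_e\nabla_eF_\lambda\Big],\qquad V=\mathbb E\,\mathrm{Var}(F_\lambda\mid c,\lambda).
$$
*If $V<\infty$, then $as^2\le2KV$.*

*Proof.* **Step 1: entropy production.** For $t\in[0,1]$, let $o=o^t$ have conditionally independent sign coordinates with means $tc_e$. Define
$$
J(t)=\sum_e\mathbb E\big(\mathbb E[c_e\mid o_{-e}]\big)^2 .
$$
For $t<t'$, we can obtain $o^t$ by adding independent noise to each coordinate of $o^{t'}$. Hence $J$ is nondecreasing.

Let $p_t$ be the density of $o^t$ with respect to the uniform law, and let $K(t)=\mathbb E_{\rm unif}[p_t\log p_t]$. This function is continuous, with $K(0)=0$ and $K(1)=K$. Let $E_e$ average over coordinate $e$, and let $m_e=\mathbb E[o_e\mid o_{-e}]=t\,\mathbb E[c_e\mid o_{-e}]$. Then
$$
t\,\partial_tp_t=\sum_e(p_t-E_ep_t),\qquad p_t=(E_ep_t)(1+o_em_e).
$$
For $0<t<1$, it follows that
$$
tK'(t)=\sum_e\mathbb E_{\rm unif}\big[(p_t-E_ep_t)\log p_t\big]=\sum_e\mathbb E[m_e\operatorname{artanh}m_e]\ge t^2J(t).
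$$
Since $J$ is nondecreasing,
$$
\int_0^1J(t)\,dt\le\int_0^12tJ(t)\,dt\le2K. \tag{3}
$$

**Step 2: factoring the mask.** Fix $\lambda\ne\frac12$ and $\rho\in(0,1)$, and choose $t\in(|\xi|,1)$ by
$$
t^2=\frac{\xi^2}{\xi^2+\rho(1-\xi^2)} . \tag{4}
$$
Generate $b$ from $o=o^t$ with conditionally independent coordinates of means $(\xi/t)o_e$. This gives $b$ the correct law given $c$.

By the Markov property, $\psi_e=\mathbb E[\nabla_eF_\lambda\mid o_{-e},c]$ is a function of $o_{-e}$ alone. Therefore
$$
\Big|\mathbb E\sum_ec_e\nabla_eF_\lambda\Big|=\Big|\mathbb E\sum_e\mathbb E[c_e\mid o_{-e}]\,\psi_e\Big|\le J(t)^{1/2}\Big(\sum_e\mathbb E\psi_e^2\Big)^{1/2}. \tag{5}
$$
Apply Lemma A.1 conditionally on $c$. Every $\rho_e$ equals $\xi^2(1-t^2)/(t^2(1-\xi^2))=\rho$. Thus
$$
\lambda(1-\lambda)\sum_e\mathbb E[\psi_e^2\mid c]=\sum_{S\ne\emptyset}|S|\rho^{|S|-1}\hat F_\lambda(S)^2, \tag{6}
$$
where the coefficients are taken in the basis determined by $(c,\lambda)$.

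**Step 3: averaging.** Let $\rho$ be uniform on $(0,1)$ and independent of $(c,\lambda)$. The average of (6) over $\rho$ is exactly $\mathrm{Var}(F_\lambda\mid c,\lambda)$. Multiply (5) by $\lambda(1-\lambda)$, average over $(\lambda,\rho)$, and apply Cauchy–Schwarz. This gives
$$
a^2s^2\le V\,\mathbb E[\lambda(1-\lambda)J(t)]=aV\,\mathbb E'J(t),
$$
where the prime means that $\lambda\sim\mathrm{Beta}(\alpha+1,\alpha+1)$. Under this law, $|\xi|$ has density proportional to $(1-z^2)^\alpha$ on $[0,1]$. For $\alpha=1$, (4) gives
$$
\mathbb P'(t>x)=\frac32\left[\frac{1-x^2}{x^2}\int_0^xz^2\,dz+\int_x^1(1-z^2)\,dz\right]=1-x,
$$
so $t$ is uniform. For $\alpha>1$, the variable $|\xi|$ is stochastically smaller, and $t$ is increasing in $|\xi|$. Hence $\mathbb E'J(t)\le\int_0^1J\le2K$ by (3). ∎

We now prove the theorem. Fix a pair $(v,v')$, and list the branches of $N_v+N_{v'}$ in uniformly random order as $U=(u_1,\dots,u_n)$. Let $c$ record their parents. By Poisson coloring, given $U$, the $c_e$ are independent with means $r(u_e)$.

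Let $K_{vv'}$ be the KL divergence from uniform of the law of $c$ given $(U,f)$. Then
$$
\mathbb EK_{vv'}=\mathbb E\sum_e\Phi(r(u_e))+I(f;c\mid U)\le2\,\mathrm{JS}+I(f;N_v,N_{v'}).
$$
The $k$ pairs of a perfect matching between the classes are independent, so their mutual informations with $f$ sum to at most $I(f;\mathbf N)$. The $k^2$ pairs split into $k$ perfect matchings. The average of $\mathbb EK_{vv'}$ over all pairs is therefore at most $2\,\mathrm{JS}+I(f;\mathbf N)/k$.

Given $(U,f)$, the function $F_\lambda(b)=f(\tilde x,\{u_e:b_e=1\})$ does not depend on $c$. Apply Lemma A.2 conditionally, in the form $|s|\le\sqrt{2KV/a}$. Averaging over $(U,f)$ and the pair, and using Cauchy–Schwarz, we get
$$
a\bar s^2\le2\bar V\big(2\,\mathrm{JS}+I(f;\mathbf N)/k\big).
$$
This is the claim, since $m=2k$. ∎

### A.3 Proof of Theorem 5.4

Let $g(z)=1-e^{-h(z)}$. For all real $z$,
$$
g(z)\ge z-z^2/2,\qquad |g(z)|\le1,\qquad g(z)^2\le\tfrac32z^2. \tag{7}
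$$
These are immediate for $z\ge0$ and for $z\le-1$. For $z=-x\in[-1,0]$, the first follows from $(1-x+x^2/2)(1+x+x^2/2)\ge1$. The second follows from $|h|\le\log2$. The third follows from $|g(-x)|/x=(2-x)/(2-2x+x^2)\le(1+\sqrt2)/2$.

Put $\varphi_1=g(\theta\psi)$ and $\varphi_0=g(-\theta\psi)$. Then $\hat A_y=\langle\sum_{H_y}\varphi_y\rangle$. Its population counterpart is $A_y=\langle\gamma\int\varphi_y\,d\mu_y\rangle$.

**Lemma A.3** (Training side). *For every data set and every $Q$ as in the theorem,*
$$
\hat A_0+\hat A_1\ge2\mathcal E,\qquad\Big\langle\sum_{H_y}\varphi_y^2\Big\rangle\le6\mathcal E\quad(y=0,1).
$$

*Proof.* Fix $(f,v,v',\lambda)$. Let $o_e$ indicate that $e$ is held out, and let $b_e=1$ exactly when $e$ enters $B$. The pairs $(o_e,b_e)$ are independent, and $b$ has the law of the iGraphMix mask. For an edge of $v$, using $\lambda\le1-\gamma$,
$$
\rho_e=\frac{\lambda\gamma}{(1-\lambda)(1-\gamma)}=\frac{\lambda^2}{2(1-\gamma)}\le\frac12 .
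$$
By symmetry, $\rho_e\le\frac12$ for edges of $v'$ as well.

If $e$ is held out, then it is absent from $B$. Its branch $u_e$ therefore satisfies $\psi(u_e)=\mathbb E[\nabla_ef\mid o_{-e}]=\psi_e$, and $\psi_e$ is independent of $o_e$. Consequently,
$$
\mathbb E\Big[\sum_{H_1}\psi-\sum_{H_0}\psi\Big]=\gamma\sum_ec_e\mathbb E\nabla_ef,\qquad
\mathbb E\sum_{H_0+H_1}\psi^2=\gamma\sum_e\mathbb E\psi_e^2\le\tfrac12\mathrm{Var}(f\mid v,v',\lambda).
$$
The inequality uses Lemma A.1 and $j2^{1-j}\le1$ for integers $j\ge1$. Averaging gives
$$
\Big\langle\sum_{H_1}\psi-\sum_{H_0}\psi\Big\rangle\ge s,\qquad\Big\langle\sum_{H_0+H_1}\psi^2\Big\rangle\le\frac\varepsilon a .
$$
By (7), $\hat A_0+\hat A_1\ge\theta s-\theta^2\varepsilon/(2a)=2\mathcal E$ and $\langle\sum_{H_y}\varphi_y^2\rangle\le\frac32\theta^2\varepsilon/a=6\mathcal E$. ∎

The trained network has seen the held-out edges. The next lemma accounts for this dependence. Write $D_\delta=D+\log(2/\delta)$.

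**Lemma A.4** (Transfer). *Fix $\beta\in(0,\frac12]$. With probability at least $1-\delta$, for both $y$ and all $Q$ with $\mathrm{KL}(Q\|\pi)\le D$,*
$$
A_y\ge\hat A_y-\beta\Big\langle\sum_{H_y}\varphi_y^2\Big\rangle-\frac{2D_\delta}{a\beta k}.
$$

*Proof.* Fix $y$, a pair $(v,v')$, and a network $f$ that does not depend on the data. Let
$$
X=\sum_{u\in H_y}\log(1+\beta\varphi_y(u))-\beta\gamma\int\varphi_y\,d\mu_y .
$$
Condition on $\lambda$ and on the branches that are not held out. Then $\varphi_y$ is fixed. By Poisson splitting, $H_y$ is a Poisson process with intensity $\gamma\mu_y$. Thus $\mathbb Ee^X=1$ by (2).

Let $X_{vv'}(f)$ be the conditional expectation of $X$ given the data. It depends only on $(N_v,N_{v'})$, and $\mathbb Ee^{X_{vv'}(f)}\le1$ by Jensen's inequality. These variables are independent along a perfect matching. Let $\bar X(f)$ be their average over all pairs. Then $k\bar X(f)$ is an average of sums over perfect matchings, so convexity gives $\mathbb Ee^{k\bar X(f)}\le1$.

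By Markov's inequality, $\int e^{k\bar X}d\pi\le2/\delta$ with probability at least $1-\delta/2$. On this event, the Donsker–Varadhan inequality gives, for every admissible $Q$,
$$
k\,\mathbb E_Q\bar X\le\mathrm{KL}(Q\|\pi)+\log\int e^{k\bar X}d\pi\le D_\delta .
$$
Use $\log(1+x)\ge x-x^2$ for $x\ge-\frac12$, multiply by $2/(a\beta k)$, and take a union bound over $y$. ∎

Choose $\beta=\sqrt{D_\delta/(3ak\mathcal E)}$, and put
$$
R=12\beta\mathcal E=\sqrt{96\,\mathcal ED_\delta/(am)} .
$$
If $\beta>\frac12$, then $R>\mathcal E$ and the theorem is trivial. Otherwise, Lemmas A.3 and A.4 give $A_y\ge\hat A_y-R$ for both $y$.

Since $\langle\gamma\,\cdot\,\rangle$ is a probability average, Jensen's inequality gives
$$
\int(1-e^{-M})\,d\mu_1\ge A_1,\qquad\int(1-e^{M})\,d\mu_0\ge A_0 .
$$
Let $\mathbb P_y$ denote the law of a test node of class $y$. Markov's inequality and (2) yield
$$
\mathbb P_1\Big(\sum_NM\le\tau\Big)\le e^{\tau-A_1},\qquad
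\mathbb P_0\Big(\sum_NM>\tau\Big)\le e^{-\tau-A_0}.
$$
By the choice of $\tau$, both are at most $\exp(-(\hat A_0+\hat A_1)/2+R)\le e^{-\mathcal E+R}$. ∎

### A.4 Proof of Corollary 5.5

Averaged over the data, $\tilde N$ given $\lambda$ is Poisson with intensity $\mu_\lambda=\lambda\mu_1+(1-\lambda)\mu_0$. Before clipping, (1) has mean $\lambda$ and variance $\Delta^{-2}\int r^2d\mu_\lambda$. This variance averages to $1/(2\Delta)$, which proves the claim made after (1).

Let $n\ge5D\Delta$ be the number of virtual nodes, and let $\mathcal L_n$ be the sampled loss. By Markov's inequality, $\min_{\mathcal F}\mathcal L_n\le30C_0/\Delta$ except with probability $1/30$.

The losses lie in $[0,1]$, so given the data, $\mathbb P(\mathcal L_n\le\hat{\mathcal L}-x)\le\exp(-nx^2/(2\hat{\mathcal L}))$. Except with probability $1/30$, a union bound then gives
$$
\hat{\mathcal L}(f)^{1/2}\le\mathcal L_n(f)^{1/2}+\sqrt{2(D+\log30)/n}\qquad\text{for all }f\in\mathcal F .
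$$
The minimizer therefore has $\hat{\mathcal L}\le\varepsilon:=(\sqrt{30C_0}+\sqrt2)^2/\Delta$. For large $\Delta$, Lemma 5.2 gives it slope at least $\frac12$.

Apply Theorem 5.4 with $s=\frac12$ and $\delta=1/30$. Define $c$ by $\mathcal E=a/(16\varepsilon)=2c\Delta$, so that $\theta=16c\Delta$. The error is at most $e^{-\mathcal E/2}$ whenever $am\mathcal E\ge400(D+\log60)$. This holds for a suitable $C$.

Finally, the Bhattacharyya coefficient of the two Poisson laws is
$$
\exp\Big(-\tfrac12\int(\sqrt{d\mu_1}-\sqrt{d\mu_0})^2\Big)\ge e^{-\Delta/2}.
$$
The class-averaged error of any classifier based on the branches is at least a quarter of its square. ∎

## B Proofs of Optimality and Comparisons

The target nodes have constant features in B.1–B.3.

### B.1 Proof of Proposition 6.1

Let $d$ be an integer, and let $\mathcal U=\{\pm1\}\sqcup P_1\sqcup P_2$ with $|P_1|=|P_2|=d^5$. For $\sigma=\pm1$, put $\mu_y(\sigma)=\omega d(1+(2y-1)\sigma\eta)/2$. Both intensities spread mass $(1-\omega)d$ uniformly on $P_1$ and mass $\sqrt d$ uniformly on $P_2$. Then $\mathrm{JS}=\omega d\Phi(\eta)$.

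The learner assigns weights as follows. It sets $w(\sigma)=\sigma$ and, initially, $w=0$ on $P_2$. Each point of $P_1$ receives an independent random sign. Its mean is $(2y-1)\eta$ if the point occurs exactly once in the data, at a node of class $y$, and is zero otherwise.

Let $G$ be the event that no point of $P_1\cup P_2$ occurs twice and that every labeled node has at least $L=\lfloor\sqrt d/2\rfloor$ branches in $P_2$. Then $\mathbb P(G^c)=O(d^{-3})$. Off $G$, output $f=\frac12$. On $G$, compute
$$
R_v=(2y_v-1)\lfloor d\eta\rfloor-\sum_{u\in N_v}w(u),
$$
give weight $R_v/L$ to $L$ of the branches of $v$ in $P_2$, and output
$$
f(N)=\frac12+\frac{1}{2\lfloor d\eta\rfloor}\sum_{u\in N}w(u).
$$

On $G$ we have $f(N_v)=y_v$, and hence $\hat{\mathbb E}[f\mid v,v',\lambda]=\lambda$. It follows that $s(f)=1$ and
$$
\hat{\mathcal L}(f)=V(f)=\frac{a}{4\lfloor d\eta\rfloor^2}\cdot\frac2m\sum_v\sum_{u\in N_v}w(u)^2 .
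$$
The inner sum is a $\mathrm{Poisson}(d)$ count plus $R_v^2/L$. On $G$, the sum defining $R_v$ agrees with a sum of $\mathrm{Poisson}(d)$ independent signs of mean $(2y_v-1)\eta$. Thus $\mathbb E[R_v^2;G]=O(d)$, and the stated asymptotics of the loss follow.

Comparing the signs on $P_1$ with uniform signs shows that they carry at most $m(1-\omega)d\Phi(\eta)$ nats about the data. The indicator of $G$, the selected points of $P_2$, and the integers $R_v$ have total entropy $O(\sqrt d\log d)$. This bounds $I(f;\mathbf N)$.

For $\omega=1$, discard $P_1$. With probability tending to one, all $|R_v|\le d$, and there are only $\exp(O(\sqrt d\log d))$ such networks. The informative part of a test node consists of $d$ independent copies of a symmetric Poisson experiment with Chernoff information $1-\sqrt{1-\eta^2}$. Chernoff's theorem gives the Bayes error. ∎

### B.2 Proof of Proposition 6.2

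Let $d=\Delta/2$ and $\mathcal U=[p]\times\{\pm1\}$. For $w\in\{\pm1\}^p$, let $\mu_y$ put mass $d/p$ on each point $(j,(2y-1)w_j)$. The supports are disjoint, so the separation is $2d=\Delta$.

Draw $w$ uniformly. With probability at least $\frac12$, at most $2md$ indices $j$ occur in the data. A test node then avoids all of them with probability at least $e^{-2md^2/p}\ge e^{-m\Delta^2/D}$.

Let $w'$ be $w$ with all unseen coordinates flipped. The two are equally likely given the data. On test nodes that avoid the seen indices, passing from $w$ to $w'$ exchanges the classes. The class-averaged errors under $w$ and $w'$ therefore sum to at least $e^{-m\Delta^2/D}$. With conditional probability at least $\frac12$, the true model accounts for at least half of this sum. Averaging over $w$ gives a fixed model with the stated property. ∎

### B.3 Proof of Proposition 6.3

Let $d=8t$, and let $\mu_0=\mu_1$ spread mass $d$ uniformly on $p=5(md)^2$ points. The class consists of the one-layer networks
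$$
f_S(N)=\min\Big(1,\sum_{u\in N}\mathbf 1\{u\in S\}\Big),\qquad|S|=kt.
$$
Its log-size is at most $kt\log p$.

Some point occurs twice in the data with probability at most $(md)^2/(2p)=0.1$. Some node has fewer than $t$ edges with probability at most $me^{-3t}\le0.1$. Otherwise, let $S$ contain $t$ branches of each class-1 node. Then $f_S(N_v)=y_v$ for all $v$.

M-Mixup aggregates each parent's intact neighborhood and interpolates the results, so its output is exactly $\lambda$. Under DropEdge, an error requires all $t$ stored edges of some node to be dropped in some epoch. This has probability at most $mT(1-q)^t\le0.1$. ∎

### B.4 Proof of Proposition 6.4

Append $J=\lceil3e^{60m}\rceil$ independent $\mathrm{Bernoulli}(3/d)$ bits to each branch. Let $f_j=1-f$ if some branch of the input has bit $j$ set, and let $f_j=f$ otherwise.

With probability at least $0.9$, there are at most $10md$ training branches. Each bit is then independently absent from all of them with probability at least $(1-3/d)^{10md}\ge e^{-60m}$. Hence some bit $j$ is absent with conditional probability at least $1-e^{-3}$. This $f_j$ equals $f$ on all multisets of training branches. A test node has a branch with bit $j$ set with probability $1-e^{-3}>0.95$. ∎

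## C Further Discussions

With more than two classes, Theorem 5.4 can be applied to each pair of classes. Predicting a class that wins all its comparisons costs only a union bound.

The results have three limitations. First, nodes of one class share one intensity, and the test node is new. If each node had an unrelated connection profile, its edges would not be independent evidence about its class. Second, a network that reads $\lambda$ only from the interpolated feature $\tilde x$ has edge slope zero, and the theorems then say nothing. The gain comes from edge sampling, and the slope shows from the training data whether the network uses it. Third, we have not optimized the constant in the correction term of Theorem 5.4. The bound identifies the leading exponent and the order of the number of labels, but it is not a numerical certificate for low-degree benchmarks.
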